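# Few Nodes Cost Precision: Sharp Conditioning Exponents for Quadrature of Cardinal Interaction Indices in Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

TreePII computes any order-$k$ Cardinal Interaction Index (CII) of a depth-$D$ tree on $n$ features by combining generalized Banzhaf interactions at Chebyshev nodes on the diagonal of the unit cube. This combination can cancel heavily, and nodes elsewhere in the cube can remove the cancellation. We show that the repair requires very many nodes.

Write $d=D-k$ and $m=n-k$. For every CII, an exact rule with $M$ nodes anywhere in the cube improves TreePII's condition number by a factor of at most $(d+1)\exp(4\sqrt{d\ln(30M)})$. For even $m,d$ with $d^2/m\gg\ln m$, TreePII's worst-case loss of bits is optimal up to a factor $1+o(1)$ among rules with $e^{o(d)}$ nodes shared by all leaves. The same holds among rules with $e^{o(d^2/m)}$ nodes tailored to each leaf's feature set. Both node thresholds are tight up to a factor $O(\ln(em/d))$ in the exponent.

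## 1 Introduction

Interaction indices explain a tree ensemble by measuring how groups of features act together [2]. Their definition sums over exponentially many coalitions, so fast algorithms often replace the sum by a few polynomial evaluations [4, 5, 7, 8]. For deep trees, rounding error can then dominate the result [6, 7].

Choi and Choi's TreePII [1] applies this approach to every CII. It evaluates the generalized Banzhaf Interaction Index (g-BII) [3] at $d+1$ points where all features have the same inclusion probability, and it uses Chebyshev nodes for stability. Some CIIs nevertheless give exponentially large weights of both signs. TreePII itself suggests a remedy, because its traversal also accepts *unequal* inclusion probabilities. With such nodes, every CII has an exact rule with nonnegative weights. The question is whether a *small* asymmetric rule can be much more stable than the symmetric one.

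Our contributions are the following.

- For every CII, we bound the gain available to any exact $M$-node rule in the cube (Theorem 1).
- For even $m=d$, we show that a deterministic algorithm using $2^{o(d)}$ g-BII values can need $(1-o(1))d$ bits of accuracy just to tell synergy from redundancy (Theorem 2).
- For even $m,d$ with $d^2/m\gg\ln m$, we prove that TreePII's worst-case exponent is optimal among small rules. We also find how many nodes it takes to beat it, up to a logarithmic factor in the exponent (Theorem 3 and Proposition 2).

## 2 Preliminaries

This section defines quadrature rules and reviews what is known about their stability. Appendix A collects the notation.

### 2.1 Notations

**Inputs.** Fix a set $S$ of $k$ features in $N=\{1,\dots,n\}$. A *context* is a subset of the other $m=n-k$ features. Trees have depth at most $D$, and $1\le d=D-k\le m$.

**Trees.** Leaf $l$ has value $f(l)$ and path features $F_l$. The weight $PT_{l,i}\in\{0,1\}$ records whether the explained instance follows the path's splits on feature $i$. The weight $PB_{l,i}$ is the product of their coverage ratios. At inclusion probabilities $\mathbf p\in[0,1]^m$, the g-BII is [1]

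$$G_S(\mathbf p)=\sum_{l:\,S\subseteq F_l}f(l)\prod_{i\in S}(PT_{l,i}-PB_{l,i})\prod_{i\in F_l\setminus S}\big[p_iPT_{l,i}+(1-p_i)PB_{l,i}\big].$$

Each summand is multilinear in at most $d$ variables. Ensembles are handled by addition.

### 2.2 Cardinal Interaction Indices and Quadrature Rules

A CII is $II(S)=\sum_{T\subseteq N\setminus S}w(T)G_S(\mathbf 1_T)$, where $w$ is a probability distribution and $w(T)$ depends only on $|T|$. Every CII is a mixture of indices with a fixed context size, which are also studied in their own right [12, 13]. For even $m$, the **balanced index** is the one with context size $m/2$.

A **rule** is an expression $\sum_{j=1}^M c_jG_S(\mathbf p^j)$ with fixed real weights $c_j$ and nodes $\mathbf p^j\in[0,1]^m$. We consider two kinds of exactness.

- A rule is **local** for a $d$-set $F\subseteq N\setminus S$ if it equals $II(S)$ on every tree that splits only on $S\cup F$. An algorithm may use a different local rule for each leaf's feature set.
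- A rule is **shared** if it is local for every such $F$.

The **condition number** is $\kappa=\sum_j|c_j|\ge1$. Errors of size $\delta$ in the g-BII values cause a worst-case output error of $\kappa\delta$, so the rule loses $\log_2\kappa$ bits.

TreePII uses the shared interpolatory rule at $d+1$ diagonal Chebyshev nodes. We write $\kappa_{\rm Tree}$ for its condition number. Our results hold for Chebyshev nodes of either kind.

### 2.3 Numerical Stability of Explanations for Trees

Karczmarz et al. [6] report large errors in Shapley computations on deep trees. Li et al. [7] trace the instability of Linear TreeSHAP [4] to a Vandermonde matrix and replace that matrix. Positive quadrature is stable for Shapley-type indices [7, 8, 9]. General CIIs have been computed by diagonal interpolation [1, 11] and by coefficient recurrences [10].

A diagonal rule writes $w$ as a signed mixture of i.i.d. distributions. Such representations go back to Jaynes [14]; see also [15]. Their norms can be exponential [16], which reflects the conditioning of the Bernstein basis [17]. At the other extreme, positive rules on vertices are weighted designs, whose size is controlled by Rao-type bounds [18].

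These are the closest earlier results. We know of no earlier bound relating size to conditioning for signed rules with arbitrary nodes in the cube. Symmetrization does not supply one, since it does not move nodes to the diagonal.

## 3 Conditioning of Quadrature Rules in Trees

We first record TreePII's own loss and then compare it with arbitrary rules. Define

$$\Phi(x)=\tfrac12\big[(1+x)\ln(1+x)+(1-x)\ln(1-x)\big]=\sum_{r\ge1}\frac{x^{2r}}{2r(2r-1)},\qquad \beta=m\,\Phi(d/m).$$

Thus $d^2/(2m)\le\beta\le(\ln2)\,d^2/m$, and $e^\beta=2^d$ when $m=d$.

**Proposition 1 (Conditioning of TreePII).** *For every CII, $\kappa_{\rm Tree}\le2(d+1)(m+1)e^\beta$.*

*Intuition of proof.* This is a routine estimate for the Bernstein coefficients of Chebyshev polynomials. All full proofs are in Appendix B.

**Theorem 1 (Gain from Leaving the Diagonal).** *For every CII, every local rule with $M$ nodes satisfies*

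$$\kappa\ \ge\ \frac{\kappa_{\rm Tree}}{d+1}\,\exp\!\big(-4\sqrt{d\ln(30M)}\big).$$

*Intuition of proof.* Factor a Chebyshev polynomial and give one linear factor to each feature, in random order. A CII cannot see the order. At any fixed node, however, the resulting product is rarely large. Hence one order defeats all $M$ nodes at once.

The same idea applies to adaptive, nonlinear and approximate algorithms.

**Theorem 2 (Precision Needed for the Sign).** *Let $m=d$ be even and consider the balanced index. For any $M$ points of $[0,1]^m$, there is a depth-$D$ tree with leaf values in $[-1,1]$ such that $II(S)\ge1/2$, while at all $M$ points*

$$|G_S|\le\delta:=2^{-d}\exp\!\big(4\sqrt{d\ln(30M)}\big).$$

*Consequently, suppose a deterministic algorithm accesses the leaf values only through $M$ adaptive queries to $G_S$, each answered with adversarial error at most $\delta$. It cannot always determine the sign of $II(S)$, even when promised that $|II(S)|\ge1/2$.*

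*Intuition of proof.* We average the products over all successful orders. At each vertex they have a common sign, which lets us bound the leaf values.

**Remark 1.** By Proposition 1, TreePII finds this sign from values with $d+O(\log d)$ bits of accuracy. In this model, $2^{o(d)}$ queries can save only $o(d)$ of those bits.

## 4 Extending the Lower Bound to Shallow Trees

When $d$ is below about $m^{2/3}$, the loss in Theorem 1 exceeds $e^\beta$. This section removes that restriction for the balanced index.

### 4.1 Optimality of the Exponent

**Theorem 3 (Nodes Needed to Improve on TreePII).** *For each $\varepsilon\in(0,1)$ there are constants $C,\gamma>0$ such that the following holds for the balanced index and all even $m\ge d\ge2$.*

*(a) Every local rule with $M$ nodes has $\kappa\ge e^{(1-\varepsilon)\beta}/(2M)^C$.*

*(b) Every shared rule with $M\le e^{\gamma d}$ nodes has $\kappa\ge e^{(1-\varepsilon)\beta}/m^C$.*

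*Intuition of proof.* For (a), we move the Chebyshev roots slightly into the complex plane. The logarithm of the random product then has a negative drift proportional to its variance, which removes $d$ from the loss. For (b), we condition on a few random features. This suppresses nodes far from the center of the cube, and the remaining nodes behave almost like diagonal ones.

### 4.2 Stable Rules with More Nodes

**Proposition 2 (Nearly Matching Constructions).** *Let $s=\min\{d,\lceil30d^2/m\rceil\}$. Every CII has:*

*(a) for each $F$, a local rule with $\kappa\le2\sqrt{m+1}$ and*
$$M\le(m+1)\Big(2^s\tbinom ds+d+2\Big)=\exp\Big(O\big(\tfrac{d^2}m\ln\tfrac{em}d+\ln m\big)\Big);$$

*(b) a shared rule with $\kappa=1$ and $M\le(em/d)^d$.*

*Intuition of proof.* For (a), expand a fixed-size index around the matching diagonal point. Low-order terms are recovered by fixing $s$ features to $0$ or $1$. High-order terms have such small coefficients that diagonal nodes suffice. Part (b) is Carathéodory's theorem.

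### 4.3 Comparison against TreePII

Table 1 combines these results.

*Table 1: Worst case over CIIs, for even $m,d$ with $d^2/(m\ln m)\to\infty$.*

| Rule | Nodes | $\ln\kappa$ |
|---|---|---|
| TreePII | $d+1$ | $(1+o(1))\beta$ |
| Any local rule | $e^{o(d^2/m)}$ | $\ge(1-o(1))\beta$ |
| Proposition 2(a) | $e^{O((d^2/m)\ln(em/d))}$ | $O(\ln m)$ |
| Any shared rule | $e^{o(d)}$ | $\ge(1-o(1))\beta$ |
| Proposition 2(b) | $\le e^{d\ln(em/d)}$ | $0$ |

**Remark 2.** Sharing nodes across leaves has a provable cost. For $d\approx m^{3/4}$, local rules achieve polynomial conditioning with $e^{O(\sqrt m\ln m)}$ nodes. Shared rules for the balanced index need $e^{\Omega(m^{3/4})}$ nodes to do so.

## 5 Applications

Theorem 3(a) also gives a statement about finite exchangeability. Let $m\ge d$ be even, and draw $d$ balls without replacement from an urn with $m/2$ balls of each of two colors. If the resulting law is a signed combination of $M$ product distributions, then the absolute coefficients sum to at least $e^{(1-\varepsilon)\beta}/(2M)^C$. Indeed, such a combination is exactly a local rule. Unlike the representations in [14, 15, 16], its components need not be identically distributed.

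## 6 Conclusion

TreePII's small number of nodes comes with a worst-case loss of about $\beta/\ln2$ bits. In the regime of Table 1, no exact rule with polynomially many nodes in the cube improves even the leading constant. Removing the factor $\ln(em/d)$ between our node bounds remains open.

## Limitations

The lower bounds concern g-BII evaluations at real inclusion probabilities. They do not cover complex nodes or direct coefficient recurrences, and random sampling evades Theorem 2. The Shapley interaction index has a positive diagonal rule and suffers no such loss. The off-diagonal bounds become informative only at large depth, which is several hundred for Theorem 2. The tree in that theorem has $2^D$ leaves.

## Broader Impact

An explanation that is exact in real arithmetic can have the wrong sign in finite precision. The condition number can be computed before any tree is traversed, so implementations can warn users of this risk.

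## A Table of Notations

| Notation | Description |
|---|---|
| $m,\ d,\ \lambda$ | $n-k$, $\ D-k$, $\ d^2/m$ |
| $\mathbf y^j=2\mathbf p^j-\mathbf 1$ | Node $j$, rescaled to $[-1,1]^m$ |
| $\mathbf Y\in\{\pm1\}^m$ | Sign vector of a context drawn from $w$ |
| $\Lambda$ | Linear functional with $\Lambda(y^r)=\mathbb E[Y_1\cdots Y_r]$ |
| $\mathsf T_r$ | Chebyshev polynomial, $\mathsf T_r(\cos\theta)=\cos r\theta$ |
| $\mathrm i$ | Imaginary unit |

## B Full Proofs

### B.1 Reduction to Polynomials

We use the coordinates $\mathbf y=2\mathbf p-\mathbf 1$ throughout, so $II(S)=\mathbb E\,G_S(\mathbf Y)$.

Let $H$ be a real multilinear polynomial in a $d$-set $F$ of variables. Take the complete tree on binary features $S\cup F$, and explain the all-ones instance. Let every split send a rational fraction $\eta\in(0,1)$ of its coverage to the branch labeled $1$. Give leaf $\mathbf z$ the value $H(2\mathbf z_F-\mathbf 1)\prod_{i\in S}z_i$. Then

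$$G_S=(1-\eta)^k\,H\big(\eta\mathbf 1+(1-\eta)\mathbf y_F\big).\tag{1}$$

This substitution is invertible, so every real multilinear polynomial in $F$ occurs as $G_S$. A rule is therefore local exactly when $\sum_jc_jH(\mathbf y^j)=\mathbb EH(\mathbf Y)$ for all such $H$. It is shared exactly when this holds for all multilinear $H$ of degree at most $d$ in the $m$ variables. By linearity, $H$ may have complex coefficients.

The *diagonal* of $H$ is $h(y)=H(y,\dots,y)$. Exchangeability of $\mathbf Y$ gives $\mathbb EH(\mathbf Y)=\Lambda(h)$. Hence, whenever a rule is exact on $H$,

$$|\Lambda(h)|\le\sum_j|c_j|\,|H(\mathbf y^j)|.\tag{2}$$

Given at least $\deg h$ variables, exactly one symmetric multilinear polynomial in them has diagonal $h$. It is called the *blossom* of $h$ [20].

We use the Carlen–Lieb–Loss inequality [19]: the permanent of an $r\times r$ matrix has modulus at most $r!\,r^{-r/2}$ times the product of the Euclidean norms of its rows. For $A_{ib}\ge0$ and a uniform permutation $\pi$, it gives

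$$\mathbb E_\pi\prod_{i=1}^rA_{i,\pi(i)}^{1/2}\le\prod_{i=1}^r\Big(\frac1r\sum_{b=1}^rA_{ib}\Big)^{1/2}.\tag{3}$$

Finally, $\nu$ is a mode of the binomial distribution with parameters $m$ and $t=\nu/m$, so

$$\tbinom m\nu t^\nu(1-t)^{m-\nu}\ge1/(m+1).\tag{4}$$

### B.2 Proof of Proposition 1

Let $h$ be the polynomial of degree at most $d$ that interpolates the signs of TreePII's weights at its nodes. Then $\kappa_{\rm Tree}=\Lambda(h)$. By discrete orthogonality, each Chebyshev coefficient of $h$ has modulus at most $2$. Thus

$$\kappa_{\rm Tree}\le2(d+1)\max_{r\le d}|\Lambda(\mathsf T_r)|.\tag{5}$$

By convexity it suffices to bound $\Lambda_\nu(\mathsf T_r)$, where $\Lambda_\nu$ corresponds to context size $\nu$. Conditioning an i.i.d. context on its size gives

$$h(2p-1)=\sum_\nu\tbinom m\nu p^\nu(1-p)^{m-\nu}\Lambda_\nu(h)$$

for every $h$ of degree at most $m$. It follows that

$$\sum_\nu\tbinom m\nu\Lambda_\nu(\mathsf T_r)\,u^{2\nu}v^{2m-2\nu}=\tfrac12\sum_\pm(u\pm\mathrm iv)^{m+r}(u\mp\mathrm iv)^{m-r}.\tag{6}$$

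Indeed, both sides are homogeneous of degree $2m$ and equal $\cos2r\theta$ at $(u,v)=(\cos\theta,\sin\theta)$.

Fix $\nu$, and put $t=\nu/m$, $u=\sqrt t\,e^{\mathrm i\theta}$ and $v=\sqrt{1-t}$. Then $|u\pm\mathrm iv|^2=1\pm\xi$ for some $\xi\in[-1,1]$. The right side of (6) has modulus at most

$$\max_{|\xi|\le1}(1+\xi)^{(m+r)/2}(1-\xi)^{(m-r)/2}=e^{m\Phi(r/m)}\le e^\beta.$$

Extracting the coefficient of $e^{2\mathrm i\nu\theta}$ and using (4) gives $|\Lambda_\nu(\mathsf T_r)|\le(m+1)e^\beta$. ∎

### B.3 Proof of Theorem 1

For $r\ge1$, the roots of $\mathsf T_r$ are $a_b=\cos\theta_b$, where $\theta_b=(2b-1)\pi/(2r)$ and $1\le b\le r$. For every permutation $\pi$, the polynomial

$$P_\pi(\mathbf y)=\tfrac12\prod_{i=1}^r2(y_i-a_{\pi(i)})$$

has diagonal $\mathsf T_r$.

**Lemma 1.** *Fix $M$ points of $[-1,1]^r$, and let $t=4\sqrt{r\ln(30M)}$. For at least $3/4$ of all permutations, $|P_\pi|\le e^t/2$ at all $M$ points.*

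*Proof.* Since $|2P_\pi|\le4^r$ on the cube, we may assume $t\le4r$. Put $\tau=t/(4r)\le1$ and $g(\theta)=|1-e^{\mathrm i\theta}|^{2\tau}$. For $y=\cos\alpha$,

$$(2|y-a_b|)^\tau=\sqrt{g(\alpha+\theta_b)g(\alpha-\theta_b)}\le\tfrac12\big[g(\alpha+\theta_b)+g(\alpha-\theta_b)\big].$$

The $2r$ points $\alpha\pm\theta_b$ are equally spaced on the circle, and $g$ has total variation at most $8$. Its average over these points therefore exceeds its mean by at most $4/r$.

By Parseval's identity, the mean of $g$ is $\sum_{\ell\ge0}\binom\tau\ell^2$. Since $|\binom\tau\ell|\le\tau/\ell$ for $\ell\ge1$, this is at most $1+2\tau^2$. Now (3) gives, at each point of the cube,

$$\mathbb E_\pi|2P_\pi|^{\tau/2}\le(1+2\tau^2+4/r)^{r/2}\le e^{2+\tau^2r}.$$

Markov's inequality yields

$$\Pr(|2P_\pi|>e^t)\le e^{2-t^2/(16r)}=\frac{e^2}{30M}<\frac1{4M}.$$

A union bound finishes the proof. ∎

For each $1\le r\le d$, apply Lemma 1 to $r$ of the coordinates in $F$. By (2),

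$$|\Lambda(\mathsf T_r)|\le\tfrac12\kappa\exp\!\big(4\sqrt{d\ln(30M)}\big).$$

This also holds for $r=0$. Substituting in (5) proves Theorem 1. ∎

### B.4 Proof of Theorem 2

Take $r=d=m$. The average $\mathbb E_\pi P_\pi$ is the blossom of $\mathsf T_d$. By (6), its value at a vertex with $\nu$ negative coordinates is $(-1)^\nu K_\nu$, where

$$K_\nu=\tbinom{2d}{2\nu}\Big/\tbinom d\nu,\qquad\frac{K_{\nu+1}}{K_\nu}=\frac{2d-2\nu-1}{2\nu+1}.$$

Thus $K=K_{d/2}$ is the largest of these numbers. Also $K\ge2^{d-1}$, because $\sum_\nu\binom d\nu K_\nu=2^{2d-1}$.

Put $\eta=1/(4D)$. Call $\pi$ *good* if it satisfies Lemma 1 at the shifted points $\eta\mathbf 1+(1-\eta)\mathbf y^j$. Define

$$H=(-1)^{d/2}K^{-1}\,\mathbb E_\pi\big[P_\pi\,1_{\pi\text{ good}}\big].$$

This polynomial has three properties.

1. At a vertex with $\nu$ negative coordinates, every $P_\pi$ has sign $(-1)^\nu$. Hence $|H|\le K_\nu/K\le1$ there.
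2. Every $P_\pi$ has $\mathbb EP_\pi(\mathbf Y)=\Lambda(\mathsf T_d)=(-1)^{d/2}K$. Hence $\mathbb EH(\mathbf Y)\ge3/4$.
3. At the shifted points, $|H|\le e^t/(2K)\le\delta$.

Use the tree from (1). Its leaf values lie in $[-1,1]$, and $|G_S(\mathbf y^j)|\le\delta$ for all $j$.

The shift in (1) amounts to flipping each of the $d/2$ negative coordinates of $\mathbf Y$ independently with probability $\eta$. This changes the expectation of $H$ by at most $\eta d$. Therefore

$$II(S)\ge(1-\eta k)(3/4-\eta d)\ge3/4-\eta D=1/2.$$

For the consequence, answer every query with $0$ and apply the construction to the queried points. Both the resulting tree and its negation are consistent with these answers. ∎

### B.5 Proof of Theorem 3(a)

**Step 1: an integral for the balanced index.** For an even integer $a$,

$$1_{a=0}=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{\mathrm i\theta a}\,d\theta.$$

For independent uniform signs $Z_1,\dots,Z_m$,

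$$\mathbb E\big[Z_1\cdots Z_r\,e^{\mathrm i\theta\sum_iZ_i}\big]=(\mathrm i\tan\theta)^r\cos^m\theta.$$

Conditioning on $\sum_iZ_i=0$ therefore gives, for $\deg h\le m$,

$$\Lambda(h)=\mathbb E_\theta\,h(\mathrm i\tan\theta),\tag{7}$$

where $\theta$ has density proportional to $\cos^m\theta$ on $(-\pi/2,\pi/2)$.

Let $u=\ln\frac{1+\sin\theta}{\cos\theta}$. This is an odd function of $\theta$, with $du/d\theta=1/\cos\theta=\cosh u$. Thus $u\ge\theta$ when $\theta\ge0$, and $u$ has density proportional to $(\cosh u)^{-(m+1)}$.

For $0\le\alpha\le m$, put $K_m(\alpha)=\mathbb Ee^{\alpha u}$. Shifting the integration variable by $x$ gives

$$K_m(\alpha)=e^{\alpha x}\,\mathbb E\big[e^{\alpha u}(\cosh x+\sinh x\tanh u)^{-(m+1)}\big].$$

Since $\mathbb Eu=\mathbb E\tanh u=0$, two applications of Jensen's inequality give $\ln K_m(\alpha)\ge\alpha x-(m+1)\ln\cosh x$. Choosing $\tanh x=\alpha/(m+1)$ yields

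$$\ln K_m(\alpha)\ge(m+1)\,\Phi\Big(\frac\alpha{m+1}\Big)\ge\frac{\alpha^2}{2m+2}.\tag{8}$$

For even $d$, we have $\mathsf T_d(\mathrm i\tan\theta)=\mathrm i^d\cosh(du)$. Hence

$$|\Lambda(\mathsf T_d)|=K_m(d).\tag{9}$$

**Step 2: moving the roots.** Fix $\phi\in(0,1/2)$ and put $\sigma=\sin\phi$. With $a_1,\dots,a_d$ the roots of $\mathsf T_d$, define

$$L_b(y)=(y-a_b)\cos\phi+\mathrm i\sigma(1-a_by),\qquad q(y)=2^{d-1}\prod_{b=1}^dL_b(y).$$

Write $L_b=A-a_bB$, where $A=y\cos\phi+\mathrm i\sigma$ and $B=\cos\phi+\mathrm i\sigma y$. Then $q=B^d\,\mathsf T_d(A/B)$ and $A^2-B^2=y^2-1$. Hence

$$q(y)=\tfrac12\sum_\pm\Big(y\cos\phi+\mathrm i\sigma\pm\mathrm i\sqrt{1-y^2}\Big)^d.\tag{10}$$

For $y\in[-1,1]$, the two bases have moduli $1\pm\sigma\sqrt{1-y^2}$. Also

$$q(0)=\tfrac12\mathrm i^d\big[(1+\sigma)^d+(1-\sigma)^d\big],$$

so $\frac12(1+\sigma)^d\le|q(0)|\le(1+\sigma)^d$. Consequently,

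$$|q(y)/q(0)|\le2e^{-d\sigma y^2/4}\qquad(-1\le y\le1).\tag{11}$$

On the imaginary axis, (10) becomes

$$q(\mathrm i\tan\theta)=\frac{\mathrm i^d}{2\cos^d\theta}\sum_\pm\big(1\pm\sin(\theta+\phi)\big)^d.$$

The function $\psi=\ln(1+\sin)$ satisfies $\psi(0)=0$ and $\psi''=-1/(1+\sin)\ge-1$ on $[0,\pi]$. Hence $\psi(\theta+\phi)\ge\psi(\theta)+\psi(\phi)-\theta\phi$ for $\theta\in[0,\pi/2]$.

Apply (7) to $q/q(0)$. All terms are nonnegative, so we may keep only the plus sign and $\theta\ge0$. Using $u\ge\theta$ and then the symmetry of $u$, we obtain

$$\Lambda(q/q(0))\ge\tfrac12\mathbb E\big[e^{d(u-\phi\theta)}1_{\theta\ge0}\big]\ge\tfrac14K_m\big((1-\phi)d\big).\tag{12}$$

**Step 3: drift dominates variance.** Put $X_b(y)=\ln|L_b(y)/L_b(0)|$. For $y\in[-1,1]$,

$$\sigma\le|L_b(0)|\le1,\qquad|L_b'|\le1,\qquad\sigma(1-|a_b|)\le|L_b(y)|\le2.$$

Thus $X_b\le\ln(2/\sigma)$ and

$$|X_b|\le\Gamma_b:=\ln\frac e{\sigma(1-|a_b|)}.$$

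If $|y|\le\sigma/2$, then $|L_b(y)/L_b(0)-1|\le|y|/\sigma\le1/2$, so $|X_b|\le2|y|/\sigma$. Since $\Gamma_b\ge1$, the bound $|X_b(y)|\le2\Gamma_b|y|/\sigma$ holds on all of $[-1,1]$.

For $b\le d/2$, we have $1-a_b=2\sin^2(\theta_b/2)\ge b^2/(2d^2)$, and the other roots are the negatives of these. Moreover,

$$\frac1d\sum_{b=1}^d\ln^2(d/b)\le\int_0^1\ln^2x\,dx=2.$$

It follows that $\frac1d\sum_bX_b(y)^2\le Vy^2$, where $V$ depends only on $\phi$.

Set $\tau=\min\{1/\ln(2/\sigma),\ \sigma/(4V)\}$. Using (11) and $e^x\le1+x+x^2$ for $x\le1$, we get

$$\frac1d\sum_be^{\tau X_b(y)}\le1+\tau\Big(\frac{\ln2}d-\frac{\sigma y^2}4\Big)+\tau^2Vy^2\le2^{\tau/d}.\tag{13}$$

**Step 4: choosing the permutation.** Label the features of $F$ by $1,\dots,d$, and let

$$Q_\pi(\mathbf y)=\prod_{i=1}^d\frac{L_{\pi(i)}(y_i)}{L_{\pi(i)}(0)}.$$

Its diagonal is $q/q(0)$. By (3) and (13), $\mathbb E_\pi\sum_j|Q_\pi(\mathbf y^j)|^{\tau/2}\le2^{\tau/2}M$. Some $\pi$ therefore has $|Q_\pi|\le2M^{2/\tau}$ at every node. By (2) and (12),

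$$\kappa\ge\frac{K_m((1-\phi)d)}{8M^{2/\tau}}.$$

The function $\Phi(x)/x^2$ extends to a continuous positive function on $[0,1]$. We can therefore choose $\phi=\phi(\varepsilon)$ so that $\Phi((1-2\phi)x)\ge(1-\varepsilon)\Phi(x)$ on $[0,1]$.

If $m\ge1/\phi$, then $(1-\phi)d/(m+1)\ge(1-2\phi)d/m$. By (8), $K_m((1-\phi)d)\ge e^{(1-\varepsilon)\beta}$, as required. If $m<1/\phi$, then $\beta<1/\phi$, and the claim follows from $\kappa\ge1$ after enlarging $C$. ∎

### B.6 Proof of Theorem 3(b)

We need two estimates based on standard complex analysis. Expressions of the form $(a/\ell)^\ell$ are read as $1$ when $\ell=0$.

**Lemma 2.** *Let $\deg h\le d$, let $|h|\le1$ on $[-1,1]$, and let $|\mu|<1$. The coefficient of $\zeta^\ell$ in $h(\mu+\sqrt{1-\mu^2}\,\zeta)$ has modulus at most $(ed/\ell)^\ell$.*

*Proof.* Bernstein's growth inequality [22, Ch. 4] states that $|h(z)|\le e^{dg}$, where $g\ge0$ and $2\cosh g=|1+z|+|1-z|$.

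For $a>0$ and complex $x$, we have $|a+x|\le a+\operatorname{Re}x+|x|^2/(2a)$. Applying this with $a=1\pm\mu$ at $z=\mu+\sqrt{1-\mu^2}\,\zeta$ gives $\cosh g\le1+|\zeta|^2/2$. Hence $g\le|\zeta|$. Now use Cauchy's estimate on $|\zeta|=\ell/d$. ∎

**Lemma 3.** *Let $B$ be the blossom of $\mathsf T_{d'}$ in $m'$ of the $m$ variables, where $d'/m'\le d/m$. For $\mathbf y\in[-1,1]^m$ and $v=\|\mathbf y\|_2^2/m$, we have $|B(\mathbf y)|\le2e^{15v\lambda}$.*

*Proof.* Let $\mu$ and $v'$ be the mean and mean square of those $m'$ coordinates. If $|\mu|=1$, then $|B(\mathbf y)|=1$. Otherwise put $\xi_i=(y_i-\mu)/\sqrt{1-\mu^2}$. Then

$$\sum_i\xi_i=0,\qquad\sum_i\xi_i^2=m'\,\frac{v'-\mu^2}{1-\mu^2}\le m'v'\le vm.$$

Since $|1+\zeta\xi_i|^2\le\exp(2\xi_i\operatorname{Re}\zeta+|\zeta|^2\xi_i^2)$, we have $\prod_i|1+\zeta\xi_i|\le e^{|\zeta|^2vm/2}$. Cauchy's estimate then bounds the elementary symmetric polynomials by $|e_\ell(\xi)|\le(evm/\ell)^{\ell/2}$.

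By uniqueness of the blossom,

$$B(\mathbf y)=\sum_\ell h_\ell\,e_\ell(\xi)\Big/\tbinom{m'}\ell,$$

where $h_\ell$ are the coefficients in Lemma 2 for $h=\mathsf T_{d'}$. Using $\binom{m'}\ell\ge(m'/\ell)^\ell$, the $\ell$-th term has modulus at most

$$(ed/m)^\ell(evm/\ell)^{\ell/2}=2^{-\ell}(4e^3v\lambda/\ell)^{\ell/2}\le2^{-\ell}e^{2e^2v\lambda}.$$

The last step uses $(a/\ell)^\ell\le e^{a/e}$. Sum over $\ell$ and note that $2e^2<15$. ∎

Put $\eta=\varepsilon/40$ and $\rho=\eta^2/60$. Two cases are immediate.

- If $d<1/\eta$, then $\beta<1/\eta$, and the claim follows by enlarging $C$.
- If $d\ge\rho m$, then $\beta\ge\rho d/2$. Apply part (a) with $\varepsilon/2$ and its constant $C'$. It suffices to take $\gamma\le\varepsilon\rho/(4C')$ and $C\ge C'$.

Assume now that $1/\eta\le d<\rho m$, and require also $\gamma\le\eta^2/8$. We condition on random coordinates, an idea familiar from correlation rounding [21].

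Let $r=\lceil\eta d\rceil\le2\eta d$, and put $d'=d-2r$ and $m'=m-2r$. Choose a uniform $2r$-set $J$ of coordinates and a uniform balanced sign vector $\omega$ on $J$. Define

$$R(\mathbf y)=\prod_{i\in J}(1+\omega_iy_i)\ge0.$$

Let $B$ be the blossom of $\mathsf T_{d'}$ in the coordinates outside $J$. The product $RB$ is multilinear of degree $d$, so the shared rule is exact on it.

**The index of $RB$ is large.** For every $J$ and $\omega$,

$$\mathbb ER(\mathbf Y)=4^r\Pr(\mathbf Y_J=\omega)=\prod_{a=0}^{r-1}\frac{m-2a}{m-2a-1}\ge1.$$

Given $\mathbf Y_J=\omega$, the other coordinates are uniformly balanced. We have $d'\ge(1-4\eta)d$ and $m\ge1/\eta$, so (8) and (9) give

$$|\mathbb E\,(RB)(\mathbf Y)|\ge K_{m'}(d')\ge e^{d'^2/(2m+2)}\ge e^{(1-9\eta)\lambda/2}.\tag{14}$$

**Its values at the nodes are small.** Fix $\mathbf y$ and put $v=\|\mathbf y\|_2^2/m$. If the signs $\omega_i$ were independent, we would have $\mathbb ER(\mathbf y)=1$ and

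$$\mathbb E\sqrt{R(\mathbf y)}\le\mathbb E_J\prod_{i\in J}(1-y_i^2/8)\le(1-v/8)^{2r}\le e^{-rv/4}.$$

The middle step is Maclaurin's inequality: for nonnegative numbers, the average product over subsets of a fixed size is at most the corresponding power of their mean. By (4), conditioning $\omega$ to be balanced multiplies both bounds by at most $2r+1\le d$.

Call a node *near* if its $v$ is at most $\eta$, and *far* otherwise. By Markov's inequality, some choice of $(J,\omega)$ satisfies both

$$\sum_{\rm near}|c_j|R(\mathbf y^j)\le3d\kappa,\qquad\sum_{\rm far}\sqrt{R(\mathbf y^j)}\le3dMe^{-r\eta/4}.$$

At a far node, it follows that $R\le9d^2e^{-\eta^2d/4}$. Lemma 3 gives $|B|\le2e^{15\rho d}=2e^{\eta^2d/4}$ there. At a near node, it gives $|B|\le2e^{15\eta\lambda}$. Therefore

$$\sum_j|c_j|\,|(RB)(\mathbf y^j)|\le\kappa\big(6de^{15\eta\lambda}+18d^2\big)\le24d^2e^{15\eta\lambda}\kappa.$$

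Comparing with (14) gives $\kappa\ge e^{(1-39\eta)\lambda/2}/(24d^2)$. The series for $\Phi$ shows that $\beta\le(1+\rho^2)\lambda/2$, so $\lambda/2\ge(1-\eta)\beta$. Hence $\kappa\ge e^{(1-\varepsilon)\beta}/(24d^2)$. ∎

### B.7 Proof of Proposition 2

**Part (a).** If $s=d$, use the $2^d$ vertices on $F$, weighted by their probabilities. Assume $s<d$, so that $ed/\sqrt{sm}\le1/2$.

It suffices to treat each of the $m+1$ context sizes $\nu$ and then mix the resulting rules. For $\nu\in\{0,m\}$, one vertex suffices. Otherwise put $\mu=2\nu/m-1$ and

$$\chi_A(\mathbf y)=\prod_{i\in A}\frac{y_i-\mu}{\sqrt{1-\mu^2}}.$$

These functions are orthonormal under independent signs of mean $\mu$. Write $H=\sum_{A\subseteq F}\hat H(A)\chi_A$ and $W_\ell=\sum_{|A|=\ell}\hat H(A)$. Then

$$\mathbb EH(\mathbf Y)=\sum_{\ell=0}^d\rho_\ell W_\ell,\qquad\rho_\ell=\mathbb E\chi_A(\mathbf Y)\ \text{ for }|A|=\ell.$$

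The law of $\mathbf Y$ is this product law conditioned on an event of probability at least $1/(m+1)$, by (4). Parseval's identity for its density gives $\sum_\ell\binom m\ell\rho_\ell^2\le m+1$. Thus

$$|\rho_\ell|\le\sqrt{m+1}\,(\ell/m)^{\ell/2}.\tag{15}$$

*Orders $\ell\le s$.* Let $J$ be a uniform $s$-subset of $F$. Let $\mathbf Z$ have independent signs of mean $\mu$ on $J$, and equal $\mu$ elsewhere. Then

$$W_\ell=\frac{\binom d\ell}{\binom s\ell}\,\mathbb E\Big[H(\mathbf Z)\sum_{A\subseteq J,\,|A|=\ell}\chi_A(\mathbf Z)\Big].$$

All these formulas use the same $2^s\binom ds$ nodes. By Cauchy–Schwarz, the total absolute weight for $W_\ell$ is at most

$$\tbinom d\ell\tbinom s\ell^{-1/2}\le(ed/\ell)^\ell(\ell/s)^{\ell/2}.$$

By (15), the total for $\rho_\ell W_\ell$ is at most $\sqrt{m+1}\,(ed/\sqrt{sm})^\ell\le\sqrt{m+1}\,2^{-\ell}$.

*Orders $\ell>s$.* Let $h$ be the diagonal of $H$. Then $W_\ell$ is the coefficient of $\zeta^\ell$ in $h(\mu+\sqrt{1-\mu^2}\,\zeta)$. By Lemma 2 and (15),

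$$|\rho_\ell W_\ell|\le\sqrt{m+1}\,(ed/\sqrt{\ell m})^\ell\,\|h\|_\infty\le\sqrt{m+1}\,2^{-\ell}\|h\|_\infty,$$

where the norm is taken on $[-1,1]$. On polynomials of degree at most $d$, the dual unit ball is the convex hull of the signed point evaluations. Carathéodory's theorem therefore represents $\sum_{\ell>s}\rho_\ell W_\ell$ with $d+2$ diagonal nodes and total absolute weight at most $\sqrt{m+1}\sum_{\ell>s}2^{-\ell}$.

Adding the two parts gives $\kappa\le2\sqrt{m+1}$. The asymptotic node count follows from $2^s\binom ds\le(2ed/s)^s$ and $\lambda\le s\le30\lambda+1$.

**Part (b).** The vector of expectations of the nonconstant multilinear monomials of degree at most $d$ is a convex combination of their value vectors at the vertices. By Carathéodory's theorem, $\sum_{\ell\le d}\binom m\ell\le(em/d)^d$ vertices suffice. ∎
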